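# Optimal Disturbance Observer-based Safety Near Boundary Equilibria: Exact Safe Sets and the Price of Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how little conservatism is achievable in disturbance observer (DOB)-based safe control with bounded inputs. The setting is a smooth control-affine system near equilibria on the safety boundary, with slowly varying disturbances. It is assumed that the relative degrees are well defined, one vertex of the input polytope pushes hardest away from the boundary, a DOB exists, and the linearizations are stabilizable with no real nonnegative zero. Then one causal controller is safe for all time, despite small measurement noise, whenever any input chosen with knowledge of the future is safe. Away from the disturbance amplitude limits, the maximal safe set is therefore given exactly by one simulated trajectory, and an always feasible quadratic program enforces it. Suppose that the $\ell$th disturbance derivative is bounded by $\omega$, and that the input and disturbance relative degrees are $r$ and $\rho\le r$. The least clearance sustainable while the disturbance is at rest is zero if $\rho+\ell\ge r$. Otherwise it is asymptotic to an explicit constant times $\omega^{r/(r-\rho-\ell)}$. For triangular systems, the law with $\ell=1$ is extended to small measurement noise. For globally Lipschitz triangular systems with constant input gain, the exact characterization holds on every compact set and for all disturbance bounds, once the actuator is strong enough.

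## I. Introduction

Control barrier functions (CBFs) enforce a state constraint by correcting a nominal input through a quadratic program (QP) [1]. Robust CBFs guard against the worst disturbance of a given size, which can keep the system far from the boundary of its safe set [2]. Wang and Xu [3] combined CBFs with the DOBs of [4], [5] to reduce this loss. They also treated mismatched disturbances, which reach the constraint through fewer integrations than the input does. Their aim was a better tradeoff between safety and performance, and they named measurement uncertainty as a next step. Their input is unbounded, and their conditions are sufficient only.

Many related designs are now available. In [6], [7], the effect of the disturbance on the barrier is estimated directly; in [8], [9], unmatched disturbances are handled by high-order and backstepping constructions; in [10], input bounds are met by predicting the motion under an evasive input; in [11], [12], such backup predictions are combined with disturbance and state estimators. These results certify inner approximations of the maximal safe set. They do not say how much of the remaining conservatism could be removed by another controller.

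The maximal safe set is the solution of a differential game, which is usually computed on a grid [13]. For order-preserving systems it is described by extremal inputs, even with imperfect information [14], [15]. This is the closest precedent for the present work. Pontryagin's "boy and crocodile" game compares players of different orders for pure integrators [16]. Real zeros are known to govern the controllability of linear systems under conic output constraints [17], [18], and the effect of zeros on particular CBF filters is studied in [19], [20].

This paper solves the safety game exactly near boundary equilibria, for slowly varying disturbances and under Assumptions 1–3 below. The system need not be monotone or minimum phase. The argument has two parts. Over a short horizon, the relative degree makes one saturated input better than all others. After that horizon, the absence of real nonnegative zeros allows a safe retreat into the interior. The consequences are as follows.

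- The maximal safe set has an explicit local formula away from the amplitude limits, and a DOB-CBF-QP enforces it (Theorems 1 and 2).
- The least sustainable clearance has an asymptotic formula with a sharp constant, valid against all causal controllers (Theorem 3). For triangular systems with rate-bounded disturbances, it extends to small noise (Theorem 4).
- The assumption on real zeros cannot be dropped (Proposition 1).
- For globally Lipschitz triangular systems with constant input gain, a strong actuator replaces both locality and slowness (Theorem 5).

Section II gives the assumptions and the problems. Section III contains the results and their proofs. Section IV works out three examples, and Section V concludes.

## II. Preliminaries & Problem Statement

### A. System and Relative Degrees

Consider the system
$$\dot x=F_d(x)+g_1(x)u,\qquad F_d=f+g_2d,\qquad y=x+\nu, \tag{1}$$
where $x\in\mathbb R^n$, the input lies in a compact convex polytope $\mathcal U\subset\mathbb R^m$, the disturbance lies in $\mathcal D=[-\omega_0,\omega_0]^q$, and $\nu$ is measurement noise. The functions $f,g_1,g_2$ and the constraint function $h$ are smooth. Unmarked norms are maximum norms.

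An open set $\mathcal X\subseteq\mathbb R^n$ represents any further constraints. A trajectory is *safe* if it is bounded, stays in $\mathcal X$, and satisfies $h(x(t))\ge0$ for all $t\ge0$. The value of $h$ is called the *clearance*.

**Assumption 1.** There are smooth maps $x_e:\mathcal D\to\mathcal X$ and $u_e:\mathcal D\to\operatorname{int}\mathcal U$ such that $(x_e(d),u_e(d))$ is an equilibrium for the constant disturbance $d$, with $h(x_e(d))=0$. Each linearization $(A,B,C)$ from $u$ to $h$ at these equilibria is stabilizable, and
$$\begin{bmatrix}A-zI&B\\ C&0\end{bmatrix}\ \text{ has full row rank for every real } z\ge0. \tag{2}$$

Unstable complex zeros are allowed. A *word of length $i$* is a function $L_{F_{d^i}}\cdots L_{F_{d^1}}h$ with $d^1,\dots,d^i\in\mathbb R^q$, where $L$ denotes the Lie derivative.

**Assumption 2.** Near $x_e(\mathcal D)$, $L_{g_1}$ annihilates all words of length at most $r-2$. For each column $g_{2j}$ of $g_2$, there is $\rho_j\le r$ such that $L_{g_{2j}}$ annihilates all words of length at most $\rho_j-2$. Put
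$$b(d)=L_{g_1}L_{F_d}^{r-1}h(x_e(d)),\qquad c_j(d)=L_{g_{2j}}L_{F_d}^{\rho_j-1}h(x_e(d)).$$
For all $d\in\mathcal D$, $c_j(d)>0$, and the same vertex $\bar u$ is the unique maximizer of $b(d)u$ over $\mathcal U$.

The sign of a nonzero $c_j$ is a convention. For a box $\mathcal U$, the vertex condition says that no entry of $b$ vanishes.

**Assumption 3.** There is a smooth $p:\mathcal X\to\mathbb R^q$ with $\frac{\partial p}{\partial x}g_2=I$.

The mismatched class of [3] has the triangular form
$$\dot x_1=f_1(x_1,x_2)+d,\quad \dot x_i=f_i(x_1,\dots,x_{i+1})\ \ (1<i<n),\quad \dot x_n=f_n(x)+g(x)u. \tag{3}$$
We take $h=x_1$, $\partial f_i/\partial x_{i+1}>0$ and $g>0$. Assumptions 2 and 3 then hold with $r=n$, $\rho_1=c_1=1$ and $p=x_1$. The linearizations are controllable and have no zeros, so Assumption 1 only asks for boundary equilibria with unsaturated inputs.

### B. Disturbance Observer & Extended Disturbance Observer

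For $\ell\ge1$, let $\mathcal W$ be the set of $d:[0,\infty)\to\mathcal D$ for which $d^{(\ell-1)}$ is $\omega$-Lipschitz. Write $d_E=(d,\dot d,\dots,d^{(\ell-1)})$. The Landau–Kolmogorov inequality on the half-line [21] gives $\|d^{(i)}\|=O(\omega^{i/\ell})$ for $1\le i\le\ell$, uniformly over $\mathcal W$.

Following [3]–[5], consider the observer
$$\hat d_i=z_i+l_ip(y),\qquad \dot z_i=-l_i\Big[\tfrac{\partial p}{\partial x}(y)\big(f(y)+g_1(y)u\big)+\hat d_0\Big]+\hat d_{i+1}, \tag{4}$$
where $0\le i<\ell$, $\hat d_\ell=0$, $l_i=\binom{\ell}{i+1}\alpha^{i+1}$ and $\alpha\ge1$. It is the DOB if $\ell=1$ and the extended DOB otherwise. Without noise, its error obeys a linear system driven by $d^{(\ell)}$, with all poles at $-\alpha$. Hence $\|\hat d_E-d_E\|=O(\omega/\alpha)$, apart from a decaying term due to the initial error.

For $\ell=\alpha=1$, the variable $\tilde d=z_0+p(x)$ satisfies $\dot{\tilde d}=d-\tilde d+O(\|\nu\|)$ while $x$ stays in a fixed compact subset of $\mathcal X$. Therefore
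$$\|\hat d_0-d\|=O\big(\|\tilde d(0)-d(0)\|+\sup\|\dot d\|+\sup\|\nu\|\big). \tag{5}$$

### C. Problem Statement

A *scenario* is a triple $(x(0),d(\cdot),\nu(\cdot))$. A *controller* assigns a measurable $\mathcal U$-valued input to each scenario, and is causal in the following sense. If the input assigned to one scenario produces the same measurements on $[0,t]$ in a second scenario, then the two assigned inputs agree almost everywhere on $[0,t]$. Neither continuity nor finite memory is required.

**Problem 1.** Find and enforce the *maximal safe set* $\mathcal K$. It consists of the pairs $(x(0),d_E(0))$ from which some controller is safe, with $\nu=0$, for every $d\in\mathcal W$ having that initial value.

For the second problem, fix $d^*\in\operatorname{int}\mathcal D$ and put $d_E^*=(d^*,0,\dots,0)$. A controller, together with an initial state, is *robust* if it is safe for every $d\in\mathcal W$ with $d_E(0)=d_E^*$ and every permitted noise. Its *quiet run* is its trajectory for $d\equiv d^*$ and $\nu\equiv0$.

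**Problem 2.** Find the least clearance that a robust controller can sustain near $x_e(d^*)$ in its quiet run.

This clearance measures conservatism directly, since it is kept against a change that never occurs.

## III. Main Results

Sections III-A and III-B address Problem 1, Section III-C addresses Problem 2, and Section III-D gives semiglobal results for (3).

For $d^*\in\mathcal D$, write $x^*=x_e(d^*)$, $u^*=u_e(d^*)$, $b=b(d^*)$, $c_j=c_j(d^*)$, and
$$a=b(\bar u-u^*)>0.$$
By (2) at $z=0$ and the implicit function theorem, there are equilibria $(x_\sigma(d),u_\sigma(d))$ with $h=\sigma$ for all small $\sigma\ge 0$. They are smooth in $(\sigma,d)$ and equal $(x_e(d),u_e(d))$ at $\sigma=0$. The argument $d^*$ is omitted.

### A. The Maximal Safe Set

The first lemma compares two trajectories over a short time.

**Lemma 1.** Suppose that Assumptions 1 and 2 hold and $\eta$ is small. Consider two trajectories on $[0,t]$, $t\le\eta$, with inputs in $\mathcal U$, initial states within $\eta$ of $x^*$, and $\mathbb R^q$-valued disturbances within $\eta$ of $d^*$. Their differences satisfy
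$$\Delta h(t)=\tilde C\Delta x(0)+\int_0^t\frac{(t-s)^{r-1}}{(r-1)!}\tilde b\,\Delta u(s)\,ds+\sum_j\int_0^t\frac{(t-s)^{\rho_j-1}}{(\rho_j-1)!}\tilde c_j\Delta d_j(s)\,ds. \tag{6}$$
Here $\tilde C=C+O(\eta)$, $\tilde b(t,s)=b+O(\eta)$ and $\tilde c_j(t,s)=c_j+O(\eta)$, uniformly in $d^*$ and the trajectories.

*Proof.* Let $\phi_{s,t}$ be the flow for a given input and disturbance. Let $v$ be a column of $g_1$ or $g_2$, and let $J$ be its degree, $r$ or $\rho_j$. Apply the fundamental theorem of calculus $J$ times. With $\Sigma_i=\{s\le t_i\le\dots\le t_1\le t\}$, this gives
$$h(\phi_{s,t}(x))=\sum_{i=0}^{J-1}\int_{\Sigma_i}L_{F_{d(t_i)}}\cdots L_{F_{d(t_1)}}h(x)+R(x).$$
The input is absent from the sum by Assumption 2. The remainder is an integral over $\Sigma_J$ of functions with bounded gradients, so $\nabla R=O((t-s)^J)$.

Applying $L_v$ removes the terms with $i\le J-2$. Thus the sensitivity
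$$S_v(t,s):=L_v(h\circ\phi_{s,t})(x(s))$$
equals $\frac{(t-s)^{J-1}}{(J-1)!}\big(L_vL_{F_{d^*}}^{J-1}h(x^*)+O(\eta)\big)$.

Now join the data $(x(0),u,d)$ of the two trajectories by a segment. By the variational equation, the derivative of $h(x(t))$ along this segment is
$$(C+O(\eta))\Delta x(0)+\int_0^t(S_{g_1}\Delta u+S_{g_2}\Delta d)\,ds.$$
Integration over the segment yields (6). ∎

Since $\bar u$ is the unique maximizer on a polytope, $b(\bar u-u)$ is bounded below by a positive multiple of $\|\bar u-u\|$ on $\mathcal U$, uniformly in $d^*$. We can therefore fix $T>0$ so small that, for $\eta=T$ and all $u\in\mathcal U$,
$$\tfrac12b(\bar u-u)\le\tilde b(\bar u-u)\le2b(\bar u-u),\qquad \tfrac12c_j\le\tilde c_j\le2c_j. \tag{7}$$
The same bounds hold for the normalized sensitivities.

The second lemma handles the internal dynamics. Its cone argument is that of Brammer's positive controllability theorem [17]; see also [18].

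**Lemma 2.** Suppose that Assumptions 1 and 2 hold, and consider the linearization $\dot\zeta=A\zeta+Bv$ at $d^*$. Let $A\zeta_\infty+Bv_\infty=0$ and $C\zeta_\infty=1$. If $C\zeta(0)>0$, there is a continuous input such that $\inf_tC\zeta(t)>0$ and $(\zeta,v)\to(\zeta_\infty,v_\infty)$.

*Proof.* Along the equilibrium, $S_{g_1}(t,0)=Ce^{At}B$, so the linearization has relative degree $r$. A change of coordinates and an invertible feedback transformation give the normal form
$$\xi^{(r)}=v',\qquad \dot\pi=Q\pi+R_1v''+R_2\xi,\qquad \xi=C\zeta,$$
where $v''\in\mathbb R^{m-1}$. We will make $\xi$ and $v''$ eventually equal to their limit values. The stable modes of $Q$ then converge by themselves and can be discarded. If no modes remain, the corrections below are unnecessary.

For the remaining modes, stabilizability makes $(Q,[R_1\ R_2])$ controllable. By (2), $Q^\top$ has no real eigenvector $w$ with $w^\top R_1=0$.

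Choose a smooth positive $\xi$ with the prescribed initial derivatives and $\xi=1$ for $t\ge1$. Set $v''$ to its limit value. It suffices to add corrections $\tilde v$ and $\tilde\xi\ge0$ in $C_c^\infty(1,\infty)$ such that
$$\int_1^\infty e^{-Q(t-1)}(R_1\tilde v+R_2\tilde\xi)\,dt=\pi_\infty-\pi(1).$$
These integrals form a convex cone. If it is not the whole space, separation shows that the closed convex cone
$$\Gamma=\{w:\ w^\top e^{-Qt}R_1=0,\ \ w^\top e^{-Qt}R_2\ge0\ \text{ for all } t\ge0\}$$
is nonzero. Controllability gives $\Gamma\cap(-\Gamma)=\{0\}$.

For large $\lambda$, the matrix $(\lambda I+Q^\top)^{-1}=\int_0^\infty e^{-\lambda t}e^{-Q^\top t}dt$ maps $\Gamma$ into itself. Brouwer's theorem, applied on a compact convex section of $\Gamma$, gives an eigenvector in $\Gamma$. This is a real eigenvector of $Q^\top$ with $w^\top R_1=0$, a contradiction. ∎

A scenario is *$\delta$-close to $d^*$* if $d$ is $\delta$-Lipschitz and each of $\|x(0)-x^*\|$, $\|d(0)-d^*\|$ and $\sup\|\nu\|$ is at most $\delta$. Such a disturbance may still drift over all of $\mathcal D$.

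**Theorem 1.** Consider the system (1), and suppose that Assumptions 1–3 hold. There exist $\delta>0$ and controllers $\mathcal R_{d^*}$, $d^*\in\mathcal D$, such that the following are equivalent in every scenario $\delta$-close to $d^*$:

(a) the controller $\mathcal R_{d^*}$ is safe;

(b) some $\mathcal U$-valued input, chosen with knowledge of the whole scenario, is safe;

(c) the constant input $\bar u$ keeps $h\ge0$ on $[0,T]$.

*Proof.* Clearly (a) implies (b). By (6) and (7), $\bar u$ maximizes $h(x(t))$ at every $t\le T$, so (b) implies (c).

To show that (c) implies (a), we construct a controller that applies $\bar u$ on some interval $[0,\sigma]\subset[0,T]$. In every $\delta$-close scenario, it will keep $x$ in a compact subset of $\mathcal X$ and give $h>0$ for $t\ge\sigma$.

The Riccati equation provides smooth $K(d)$ and $P(d)\succ0$ with $(A+BK)^\top P+P(A+BK)\preceq-I$ at every $d\in\mathcal D$.

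*Step 1 (a nominal pulse).* Take $d\equiv d^*$ and $x(0)=x^*$. Apply $\bar u$ on $[0,\sigma]$ and $u^*$ on $(\sigma,T]$. Comparison with the equilibrium through (6) gives $h>0$ on $(0,T]$. Moreover,
$$x(T)=x^*+\sigma\zeta_0+O(\sigma^2),\qquad \zeta_0=e^{AT}B(\bar u-u^*),$$
and $C\zeta_0>0$ by (7).

*Step 2 (a nominal retreat).* Apply Lemma 2 from $\zeta(T)=\zeta_0$, with $(\zeta_\infty,v_\infty)=\partial_\sigma(x_\sigma,u_\sigma)|_{\sigma=0}$. Define the reference
$$x_{\rm ref}=x_\sigma+\sigma(\zeta-\zeta_\infty),\qquad u_{\rm ref}=u_\sigma+\sigma(v-v_\infty).$$
By Taylor expansion, it satisfies (1) up to a residual of size $O(\sigma^2\|(\zeta-\zeta_\infty,v-v_\infty)\|)$. Under $u=u_{\rm ref}+K(x-x_{\rm ref})$, the error $e=x-x_{\rm ref}$ obeys
$$\dot e=(A+BK)e+O\big((\sigma+\|e\|)\|e\|\big)+\text{residual},\qquad e(T)=O(\sigma^2).$$
For small $\sigma$, the Lyapunov function $e^\top Pe$ shows that $e=O(\sigma^2)$ uniformly and $e\to0$. Hence $h=\sigma C\zeta+O(\sigma^2)>0$ for $t\ge T$, and $(x,u)$ stays within $O(\sigma)$ of $(x^*,u^*)$.

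Fix such a $\sigma$, small enough also for Step 3. We have an admissible input $u^\circ$ whose trajectory $x^\circ$ lies in $\mathcal X$, has $h>0$ for $t>0$, and converges to $x_\sigma$.

*Step 3 (following the disturbance).* Run (4) with $\ell=\alpha=1$ and $z_0(0)=d^*-p(x^*)$. Let $d'$ be the projection of $\hat d_0$ onto $\mathcal D$. By (5), $d'-d=O(\delta)$. Put
$$V=(x-x_\sigma(d))^\top P(d)(x-x_\sigma(d)),\qquad u=u_\sigma(d')+K(d')(y-x_\sigma(d')).$$
Choose a small level $V_0>0$, and then a small $\delta$. On $\{V\le V_0\}$ we have $x\in\mathcal X$, $h>0$, $u\in\mathcal U$, and
$$\dot V\le-\tfrac12\|x-x_\sigma(d)\|_2^2+O(\delta).$$
Thus $\{V\le V_0\}$ is forward invariant for small $\delta$.

*Step 4 (the controller).* Choose $t_1>T$ with $V<V_0/2$ at $(x^\circ(t_1),d^*)$. The controller applies $u^\circ$ until $t_1$ and the feedback of Step 3 afterwards. On $[0,t_1]$, every $\delta$-close scenario gives $x-x^\circ=O(\delta)$. For small $\delta$, therefore, $h>0$ on $[\sigma,t_1]$ and $V<V_0$ at $t_1$, as required.

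So far $\delta$ depends on $d^*$. The same controller works with $\delta/2$ for all nearby values of $d^*$, so compactness of $\mathcal D$ gives a common $\delta$. ∎

**Remark 1.** Theorem 1 applies to any family of scenarios $\delta$-close to $d^*$. One causal controller protects the family exactly when each member can be protected separately. Robust safety with imperfect information thus reduces to a finite-horizon open-loop test.

For the class $\mathcal W$, one member of the family decides the test. Given $d_E=(d^{(0)},\dots,d^{(\ell-1)})$, define
$$\underline d(s)=\sum_{i<\ell}d^{(i)}\frac{s^i}{i!}-\omega\frac{s^\ell}{\ell!}\mathbf 1. \tag{8}$$
Let $H(\tau,x,d_E)$ be the value of $h$ at time $\tau$, starting from $x$ with input $\bar u$ and disturbance $\underline d$. Put
$$\bar h(x,d_E)=\min_{0\le\tau\le T}H(\tau,x,d_E). \tag{9}$$
Let $\mathcal N$ consist of the pairs $(x,d_E)$ such that $d_E$ is the initial value of some $d\in\mathcal W$ and $\|x-x_e(d^{(0)})\|\le\delta$. The radius $\delta$ does not shrink with $\omega$.

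**Corollary 1.** Suppose that Assumptions 1–3 hold and $\omega$ is small. Every point of $\mathcal N$ with $\bar h\ge0$ belongs to $\mathcal K$. At every point of $\mathcal N$ where $\underline d|_{[0,T]}$ extends to an element of $\mathcal W$,
$$(x,d_E)\in\mathcal K\iff\bar h(x,d_E)\ge0.$$

*Proof.* All scenarios in question are $\delta$-close to $d^{(0)}$. Taylor's formula gives $d\ge\underline d$ componentwise. By (6) and (7), $\bar h\ge0$ therefore implies (c) in all of them. If $\bar h<0$, then (b) fails for the extension of $\underline d$. ∎

The extension condition says that the amplitude bound does not stop the disturbance (8). For $\ell=1$ it reads $d^{(0)}-\omega T\mathbf 1\in\mathcal D$.

### B. DOB-CBF-QP for Solving Problem 1

The function $\bar h$ has the form of a backup CBF [10], [11]. By (7), it can be enforced with one linear inequality and without its gradient. Let $\hat h(t)$ be any available lower bound on $\bar h(x(t),d_E(t))$. For $\gamma>0$, set
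$$\psi_1=b(0),\qquad \psi_0=\gamma\max\{\hat h,0\}-\psi_1\bar u. \tag{10}$$

**Theorem 2.** Consider the system (1) with $d\in\mathcal W$. Suppose that Assumptions 1–3 hold, $\delta$ and $\omega$ are small enough, and the initial pair lies in $\mathcal N$ with $\bar h\ge0$. Then any input in $\mathcal U$ satisfying $\psi_0+\psi_1u\ge0$ keeps $\bar h\ge0$ as long as the pair stays in $\mathcal N$. If control passes to $\mathcal R_{d^*}$ during this period, at a time when the remaining scenario is $\delta$-close to $d^*$, the trajectory is safe for all time.

*Proof.* By (6) and (7), on $\mathcal N$,
$$H(T,\cdot)\ge \frac{aT^r}{2\,r!}-O(\delta+\omega^{1/\ell})>0.$$
Fix $\tau\in[0,T]$ and a time $t_1$ up to which the pair is in $\mathcal N$. Let $t_0=\max\{0,t_1+\tau-T\}$, and define
$$\Lambda(t)=H(t_1+\tau-t,x(t),d_E(t)),\qquad t_0\le t\le t_1.$$
Then $\Lambda(t_0)\ge0$.

The function $H$ is $h$ composed with the flow of $(x,d_E)$ under $u=\bar u$ and $d^{(\ell)}=-\omega\mathbf 1$. Only deviations from these two inputs change $\Lambda$, so almost everywhere
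$$\dot\Lambda=\frac{\partial H}{\partial x}g_1(u-\bar u)+\sum_j\frac{\partial H}{\partial d_j^{(\ell-1)}}\big(d_j^{(\ell)}+\omega\big).$$
The sum is nonnegative by (7). The first term is at least $-M\psi_1(\bar u-u)$ for a constant $M$. Since $\hat h\le\bar h\le\Lambda$, the constraint gives
$$\dot\Lambda\ge-M\gamma\max\{\Lambda,0\}.$$
Hence $\Lambda(t_1)\ge0$. As $\tau$ was arbitrary, $\bar h\ge0$ at $t_1$. This implies (c) for the remaining scenario, and Theorem 1 gives the last claim. ∎

The corresponding DOB-CBF-QP is
$$\min_{u\in\mathcal U}\ \|u-u_{nom}\|_2^2\qquad\text{s.t.}\quad\psi_0+\psi_1u\ge0. \tag{11}$$
It is always feasible, because $\bar u$ satisfies the constraint. Its solution is continuous and piecewise affine in $(u_{nom},\psi_0)$ [22], and hence Lipschitz in $(u_{nom},\hat h)$.

Suppose that the observer guarantees $\|(y,\hat d_E)-(x,d_E)\|\le\bar e\le\delta$. With $M_h$ a Lipschitz constant of $\bar h$ within distance $\delta$ of $\mathcal N$, one can take
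$$\hat h=\bar h(y,\hat d_E)-M_h\bar e. \tag{12}$$
When $\bar e$ is small compared with $\delta$, the switch can also be triggered from the estimates. Let $d^*$ be the projection of $\hat d_0$ onto $\mathcal D$, and switch when $\|y-x_e(d^*)\|$ rises to $\delta/2$. Below, "the filter" means (11) with this switch.

**Remark 2.** With (12), the QP returns any $u_{nom}\in\mathcal U$ unchanged whenever
$$\bar h\ge2M_h\bar e+\gamma^{-1}\max_{u\in\mathcal U}\psi_1(\bar u-u).$$
The protected set $\{\bar h\ge0\}$ is the same for every observer. The observer affects only the layer in which the QP intervenes. Without noise, and after the observer transient, this layer has width $O(\omega/\alpha+1/\gamma)$.

### C. The Least Clearance for Solving Problem 2

Put $\rho=\min_j\rho_j$, $c=\sum_{\rho_j=\rho}c_j$, $k=\rho+\ell$ and $\bar a=\max_{u\in\mathcal U}b(\bar u-u)$. For $k<r$, the function $c\omega\tau^k/k!-a\tau^r/r!$ on $\tau\ge0$ has maximizer $\theta$ and maximum $\mu$, where
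$$\theta=\left(\frac{c\,\omega\,(r-1)!}{a\,(k-1)!}\right)^{\frac1{r-k}},\qquad \mu=\Big(1-\frac kr\Big)\frac{c\,\omega\,\theta^k}{k!}. \tag{13}$$
Both $\mu$ and $\theta^r$ are constant multiples of $\omega^{r/(r-k)}$.

**Theorem 3.** Consider the system (1) with $\nu=0$. Suppose that Assumptions 1–3 hold, $d^*\in\operatorname{int}\mathcal D$, and $\omega$ and $\eta$ are small.

(i) If $k\ge r$, then $(x^*,d_E^*)\in\mathcal K$. For every small $\sigma>0$, the filter gives a robust controller whose quiet run rests at $h=\sigma$.

(ii) If $k<r$, the filter gives a robust controller whose quiet run rests at $h=(1+O(\theta))\mu$.

(iii) If $k<r$, the quiet run of every robust controller satisfies
$$h(x(t))\ge\big[(a/\bar a)^{k/(r-k)}-O(\eta+\theta)\big]\mu$$
at each $t\ge\theta$ with $\|x(t)-x^*\|\le\eta$. If the run eventually stays within $\eta$ of $x^*$, then
$$\liminf_{t\to\infty}\frac1t\int_0^th(x(s))\,ds\ge\big(1-O(\eta+\theta)\big)\mu. \tag{14}$$

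(iv) For the system (3) with $k<n$, some robust controller keeps $0\le h\le O(\mu)$ at all times, for every $d\in\mathcal W$ with $d_E(0)=d_E^*$.

*Proof.* *Parts (i) and (ii).* Compare the prediction from $x_\sigma$ with the equilibrium trajectory. Lemma 1 gives
$$H(\tau,x_\sigma,d_E^*)=\sigma+\big(a+O(\tau+\sigma)\big)\frac{\tau^r}{r!}-\big(c+O(\tau+\sigma)\big)\omega\frac{\tau^k}{k!}.$$
By (7), the first bracket is at least $a/4$ on $[0,T]$, and the second is bounded. If $k\ge r$, it follows that $\bar h(x_\sigma,d_E^*)=\sigma$ for small $\omega$. If $k<r$, only $\tau=O(\theta)$ can give $H<\sigma$, so
$$\bar h(x_\sigma,d_E^*)=\sigma-\big(1+O(\theta+\sigma)\big)\mu.$$
This is positive for $\sigma=(1+M\theta)\mu$ with a large constant $M$.

Whenever $\bar h(x_\sigma,d_E^*)>0$, start at $x_\sigma$, initialize (4) at $d_E^*$, take $u_{nom}=u_\sigma$, and choose $\alpha$ and $\gamma$ large. Theorem 2 gives robustness, and Remark 2 shows that the quiet run rests. Corollary 1 covers $\sigma=0$ in (i).

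*Part (iii).* Let $\chi$ be a bounded function with $|\chi^{(\ell)}|\le1$, $\chi(s)=0$ for $s\le0$, and $\chi(s)=s^\ell/\ell!$ on $[0,1]$. It exists because a chain of integrators can be brought to rest by a bounded input. For $t\ge0$ and $0<\tau\le\theta$, the disturbance
$$d^*-\omega\tau^\ell\chi\big((\cdot-t)/\tau\big)\mathbf 1 \tag{15}$$
belongs to $\mathcal W$. By causality, its run agrees with the quiet run $(x,u)$ until $t$. By robustness, it has $h\ge0$ at $t+\tau$.

Suppose that $\|x(t+\tau)-x^*\|\le\eta$. Then $x(t)=x^*+O(\eta+\theta)$. Compare the two runs by (6), and use (7) to replace the input of the perturbed run by $\bar u$. This yields
$$h(x(t+\tau))\ge c\omega\frac{\tau^k}{k!}-\int_0^\tau\frac{(\tau-s)^{r-1}}{(r-1)!}\,b\big(\bar u-u(t+s)\big)\,ds-O(\eta+\theta)\mu. \tag{16}$$
For the pointwise bound, use $b(\bar u-u)\le\bar a$ and take $\tau=(a/\bar a)^{1/(r-k)}\theta$.

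Within $\eta$ of $x^*$, the quiet run also satisfies
$$\frac{d}{dt}L_{F_{d^*}}^{r-1}h=b(u-u^*)+O(\eta).$$
The left side is the derivative of a bounded function. Thus the long-run mean of $b(\bar u-u)$ is $a+O(\eta)$. Averaging (16) over $t$ with $\tau=\theta$ proves (14).

*Part (iv).* Let $\xi_i(x,d_E)$ be the $(i-1)$th derivative of $h$ computed with $u=0$ and $d^{(\ell)}=0$. It is independent of $d^{(\ell-1)}$ for $i<k$. Near the equilibria, therefore,
$$\dot\xi_i=\xi_{i+1}\ \ (i<k),\qquad \dot\xi_i=\xi_{i+1}+O(\omega)\ \ (k\le i<n),\qquad \dot\xi_n=\xi_{n+1}+\beta u+O(\omega),$$
with $\beta\ne0$. At $(x_e(d),(d,0,\dots,0))$, the map $x\mapsto(\xi_1,\dots,\xi_n)$ vanishes and is a local diffeomorphism, and $\xi_{n+1}+\beta u_e(d)=0$.

Start at $x_\sigma$. Use the linearizing feedback that regulates $\xi_1$ to $\sigma$ with all poles at $-\lambda$, where $\lambda\ge1$. Evaluate it with the estimates from (4), initialized at $d_E^*$ and with $\alpha\ge\lambda^n$. The resulting input error is $O(\omega)$.

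Scaling the $i$th error by $\lambda^{1-i}$ gives $\xi_1-\sigma=O(\omega\lambda^{-k})$ and $\xi_i=O(\omega\lambda^{i-1-k})$ for $1<i\le n$. Take $\lambda=\lambda_0\omega^{-1/(n-k)}$, and let $\sigma$ equal the bound on $|\xi_1-\sigma|$. As $\omega\to0$, we get $x-x_e(d)=o(1)$ and $u-u_e(d)=O(\lambda_0^{n-k})+o(1)$. For a small fixed $\lambda_0$, the input is thus admissible and the estimates persist for all time. Finally, $0\le h\le2\sigma=O(\mu)$. ∎

By (14), oscillating near $x^*$ cannot improve asymptotically on resting. Each further bounded derivative of the disturbance raises the exponent, until the clearance vanishes at $\ell=r-\rho$. This is consistent with the advantage of the extended DOB observed numerically in [3].

Now consider noise with $\|\nu\|\le\epsilon$. Define
$$E(\tau)=\epsilon+2\sqrt{\epsilon\omega}\,\tau+\frac{\omega\tau^2}{2},\qquad \mu_\epsilon=\max_{\tau\ge0}\Big[E(\tau)-a\frac{\tau^n}{n!}\Big]. \tag{17}$$
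The parabolic arc and the finite difference in the next proof are known from optimal differentiation [23].

**Theorem 4.** Consider the system (3) with $n\ge3$, $\ell=1$ and $\|\nu\|\le\epsilon$, where $\epsilon>0$. Suppose that Assumption 1 holds and $d^*\in\operatorname{int}\mathcal D$. Let $\omega$, $\epsilon/\omega$ and $\eta$ tend to zero. Every robust controller whose quiet run eventually stays within $\eta$ of $x^*$ has lower mean clearance at least $(1-o(1))\mu_\epsilon$ in that run. With a finite-window DOB, the filter gives a robust controller whose quiet run rests at $h=(1+o(1))\mu_\epsilon$.

*Proof.* Let $T_\epsilon=2\sqrt{\epsilon/\omega}$, and let $M$ be a Lipschitz constant of the dynamics near the equilibria. Let $\theta$ now denote the maximizer in (17). Then $\theta\to0$ and $a\theta^n/(n-1)!=\theta E'(\theta)\le2E(\theta)$. Since $n\ge3$, both $E(\theta)$ and $\theta^n$ are $O(\mu_\epsilon)$.

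*Lower bound.* Let $w\in C^1$ vanish before $-2T_\epsilon$, with $\ddot w=\omega$ on $[-2T_\epsilon,-3T_\epsilon/2]$, $\ddot w=-\omega$ on $(-3T_\epsilon/2,\theta]$, and $\ddot w=0$ afterwards. Direct integration gives
$$|w(s)|\le\epsilon\ \ (s\le0),\qquad w(\theta)=-E(\theta),\qquad \int_{-\infty}^\theta|\dot w|\le3E(\theta).$$
For large $t$, consider the disturbance $d^*+e^{-2MT_\epsilon}\dot w(\cdot-t)$, which belongs to $\mathcal W$. Under the input of the quiet run, Gronwall's inequality shows that it changes the state by at most $\epsilon$ until time $t$. A permitted noise hides this change, so the controller applies that same input until $t$.

Apply Lemma 1 on $[t-2T_\epsilon,t+\theta]$. As in (16),
$$h(x(t+\theta))\ge E(\theta)-\int_0^\theta\frac{(\theta-s)^{n-1}}{(n-1)!}\,b\big(\bar u-u(t+s)\big)\,ds-o(\mu_\epsilon).$$
Averaging over $t$ proves the lower bound.

*Upper bound.* For $t<T_\epsilon$, set $\hat d=d^*-2\sqrt{\epsilon\omega}$. For $t\ge T_\epsilon$, set
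$$\hat d(t)=\frac1{T_\epsilon}\Big[y_1(t)-y_1(t-T_\epsilon)-\int_{t-T_\epsilon}^tf_1(y)\,ds\Big]-2\sqrt{\epsilon\omega}-M\epsilon.$$
Since $2\epsilon/T_\epsilon+\omega T_\epsilon/2=2\sqrt{\epsilon\omega}$, we have $0\le d-\hat d=o(1)$. By (7),
$$\hat h=\min_{\|x'-y\|\le\epsilon}\bar h(x',\hat d)$$
is a lower bound on $\bar h(x,d)$, so Theorem 2 applies.

At rest at $x_\sigma$, with $\sigma=o(1)$ and zero noise, every prediction entering $\hat h$ is at least $\sigma+a\tau^n/(4\,n!)-O(E(\tau))$. Only $\tau=o(1)$ therefore matters, and (6) gives
$$\hat h\ge\sigma-\max_\tau\big[(1+o(1))E(\tau)-(a-o(1))\tau^n/n!\big].$$
Rescaling $\tau$ by $1+o(1)$ shows that this maximum is $(1+o(1))\mu_\epsilon$. Choose $\sigma$ slightly larger, $u_{nom}=u_\sigma$, and $\gamma$ large. ∎

The next result shows that real unstable zeros change both answers.

**Proposition 1.** Consider $\dot x=Ax+Bu+Gd$ and $h=Cx$ at $(x^*,u^*,d^*)=(0,0,0)$, with $0\in\operatorname{int}\mathcal U$ and Assumption 2. Suppose that $(A,B)$ is stabilizable and (2) fails at some $z>0$. Then there is $w$ with $w^\top(zI-A)=C$ and $w^\top B=0$, and the following hold.

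(i) For $d\equiv0$, there are states arbitrarily near $0$ at which (c) holds and (b) fails.

(ii) As $\omega\to0$, the quiet run of every robust controller has lower mean clearance at least $(1-o(1))\|w^\top G\|_1\,\omega/z^\ell$.

*Proof.* By stabilizability, a nonzero left null vector of the matrix in (2) has a nonzero last entry. Normalizing it gives $w$. The variable $\varphi=w^\top x$ obeys $\dot\varphi=z\varphi-h+w^\top Gd$. On bounded trajectories, therefore,
$$\varphi(t)=\int_0^\infty e^{-zs}\big(h-w^\top Gd\big)(t+s)\,ds.$$
For $d\equiv0$, safety requires $\varphi\ge0$. Applying $\bar u$ from the origin for a short time makes $\varphi<0$, while (c) holds at the state reached. This proves (i).

For (ii), use (15) with $\mathbf 1$ replaced by the signs of $G^\top w$, and with $\tau$ a small multiple of $\omega^{-1/\ell}$. Since $|\chi(s)|\le s^\ell/\ell!$ for $s\ge0$, dominated convergence gives $\varphi(t)\ge(1-o(1))\|w^\top G\|_1\omega/z^{\ell+1}$ at all times of the quiet run. In that run, the mean of $h$ is $z$ times the mean of $\varphi$. ∎

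### D. Semiglobal Results for Triangular Systems

For globally Lipschitz systems of the form (3), the disturbance need not be slow and the state need not be near an equilibrium.

**Theorem 5.** Consider the system (3) with $g\equiv1$, $\mathcal U=[-U,U]$ and $\mathcal X=\mathbb R^n$. Suppose that $f\in C^1$, $\|\partial f/\partial x\|\le M$ and $\partial f_i/\partial x_{i+1}\ge\kappa>0$ everywhere.

(i) There exist $T,\delta>0$, depending only on $n,M,\kappa$, and one controller for which (a)–(c), with $\bar u=U$, are equivalent in every scenario satisfying
$$\|x(0)\|,\ \|f(0)\|,\ \sup|d|,\ \sup\|\nu\|\le\delta U.$$
Here $d$ need only be measurable.

(ii) Let $\ell=1$, and fix any $\omega_0$, $\omega$ and compact set of initial states. For all large $U$, a pair with its state in this set belongs to $\mathcal K$ exactly when $x_1\ge0$ on $[0,T]$ under $u=U$ and $d(s)=\max\{d(0)-\omega s,-\omega_0\}$.

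(iii) Let $k=\ell+1<n$, $d^*=0$ and $\nu=0$. Fix $\omega_0,\omega>0$, and put $\mu_U=(\omega^n/U^k)^{1/(n-k)}$. There are constants $M_\pm>0$ such that, for all large $U$, the quiet run of every robust controller has $x_1(t)\ge M_-\mu_U$ for $t\ge T$, while the equilibrium with $x_1=M_+\mu_U$ belongs to $\mathcal K$.

*Proof.* *Step 1 (comparison).* The difference of two trajectories obeys
$$\Delta\dot x=A(t)\Delta x+\mathbf e_n\Delta u+\mathbf e_1\Delta d,$$
where $\mathbf e_i$ are the unit vectors and $A(t)$ is an averaged Jacobian. Thus $\|A\|\le M$, $A_{i,i+1}\ge\kappa$, and $A_{ij}=0$ for $j>i+1$.

In the Peano–Baker series of the transition matrix $\Phi$, the first nonzero $(1,n)$ term has order $n-1$. It is an integral of products of superdiagonal entries, and the later terms sum to $O((t-s)^n)$. For a small $T$ and $0\le t-s\le T$, therefore,
$$M_1(t-s)^{n-1}\le\Phi_{1n}(t,s)\le M_2(t-s)^{n-1},\qquad \tfrac12\le\Phi_{11}(t,s)\le2, \tag{18}$$
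with $M_1>0$. In particular, (b) implies (c).

*Step 2 (pulse).* Apply $U$ on $[0,\sigma]$ and $0$ on $(\sigma,T]$. Write $f(x)=f(0)+A(t)x$. For $\sigma\le t\le T$, (18) gives
$$x_1(t)\ge\frac{M_1}{n}U\sigma t^{n-1}-O(\delta U),\qquad \|x(t)\|=O((\sigma+\delta)U).$$
If $\delta$ is small compared with $\sigma^n$, then $x_1>0$ on $[\sigma,T]$, $x_1(T)\ge M_3\sigma U$, and $\|x(T)\|=O(\sigma U)$.

*Step 3 (hold).* For $t>T$, apply $u=K(y(t)-y(T))$. The deviation $e=x-x(T)$ satisfies
$$\dot e=A(t)e+\mathbf e_nKe+w,\qquad \|w\|\le W:=M_4\sigma U,$$
provided that $\max\{1,\|K\|\}\delta\le\sigma$. Here $w$ collects $f(x(T))$, the disturbance and the noise. The constants $M_3,M_4$ do not depend on $K$ or $\sigma$.

Choose $K$ by high-gain backstepping. Put $s_1=e_1$, $s_{i+1}=e_{i+1}+\lambda_is_i$ for $i<n$, and $Ke=-\lambda_ns_n$. With the conventions $s_{n+1}=0$ and $A_{n,n+1}=1$,
$$\dot s_i=A_{i,i+1}(s_{i+1}-\lambda_is_i)+\beta_i.$$
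On the box $\max_j|s_j|\le M_3W/(2M_4)$, the ratio $|\beta_i|/W$ has a bound that depends on $\lambda_1,\dots,\lambda_{i-1}$ but not on the later gains. Taking $\lambda_1,\dots,\lambda_n$ successively large makes this box invariant.

Since $e(T)=0$, the state stays bounded and $x_1\ge M_3\sigma U/2>0$. The input is $O(\sigma U)$. Fix $K$ first, then $\sigma$ so that $|u|\le U$, and then $\delta$. This proves that (c) implies (a), and hence (i). Part (ii) follows because $\Phi_{11}>0$ and the stated disturbance is the pointwise smallest admissible one.

*Step 4 (clearance).* The comparison behind (16), with (18) in place of Lemma 1, gives
$$x_1(t+\tau)\ge\frac{\omega\tau^k}{2\,k!}-\frac{2M_2U\tau^n}{n}$$
in the quiet run. Take $\tau$ to be a small multiple of $(\omega/U)^{1/(n-k)}$. For large $U$, the disturbance (15) is admissible, and the lower bound follows.

The equilibria with $x_1\in[0,1]$ are obtained by solving for $x_2,\dots,x_n$ in turn. They are bounded, and their inputs are at most $U/2$ in magnitude for large $U$. From such an equilibrium, the input $U$ gives
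$$x_1(\tau)\ge x_1(0)+\frac{M_1U\tau^n}{2n}-\frac{2\omega\tau^k}{k!}.$$
This is nonnegative on $[0,T]$ when $x_1(0)=M_+\mu_U$ with $M_+$ large. Part (i) completes the proof. ∎

**Remark 3.** In this class, with $\ell=1$ and $n\ge3$, operation at a small clearance $\sigma$ requires an input bound of order at least $\omega^{n/2}\sigma^{1-n/2}$. This applies to every tuning of the recursive design in [3], and to any other robust design.

## IV. Analytical Examples

The formulas below follow from the theorems; no simulation is involved.

**Example 1.** Consider $\dot x_1=x_2+d$, $\dot x_2=x_3$, $\dot x_3=x_4$, $\dot x_4=u$, with $|u|\le U$ and $h=x_1$. Here $a=U$ and $c=1$. For small $\omega$, Theorem 3 gives the following least clearances to leading order.

| Known bound | Least sustainable clearance |
|---|---|
| $\lvert\dot d\rvert\le\omega$ | $3\omega^2/(2U)$ |
| $\lvert\ddot d\rvert\le\omega$ | $9\omega^4/(8U^3)$ |
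| $\lvert d^{(3)}\rvert\le\omega$ | $0$ |

**Example 2.** Consider the flexible-joint arm
$$J_1\ddot q_1=-G_0\sin q_1+k_s(q_2-q_1)+d,\qquad J_2\ddot q_2=-k_s(q_2-q_1)+u,$$
with $|u|\le U$ and $h=q_1-q_0$. Assumptions 1–3 hold if $G_0|\sin q_0|+\omega_0<U$, with $r=4$, $\rho=2$, $c=1/J_1$, $b=k_s/(J_1J_2)$ and $p=J_1\dot q_1$.

For a small rate bound $\omega$, Corollary 1 gives the maximal safe set of this nonlinear oscillatory system near its boundary equilibria, away from the amplitude limits. The least sustainable clearance is asymptotic to
$$\mu=\frac{9J_2^3\,\omega^4}{8J_1k_s^3\,(U-G_0\sin q_0+d^*)^3}.$$

**Example 3.** Let $\dot x_1=u+d$, $h=x_1$, $\ell=1$ and $|u|\le U$ with $U>\omega_0$. With the internal dynamics $\dot\pi=z\pi-x_1+d$, $z>0$, Proposition 1 forces a mean clearance of at least $(1-o(1))\omega/z$. With $\ddot\pi-\dot\pi+\pi=-x_1+d$, the zeros are unstable but not real. Theorem 3(i) then allows an arbitrarily small clearance for small $\omega$.

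## V. Conclusion

Under Assumptions 1–3, for slow disturbances and near boundary equilibria, robust safety was shown to be equivalent to a finite-horizon test with one saturated input. This gave the maximal safe set away from the amplitude limits, a DOB-CBF-QP that enforces it, and the sharp price of a mismatched disturbance. Semiglobal versions were proved for globally Lipschitz triangular systems with constant input gain.

The exact results concern one active constraint and a unique maximizing input vertex. Simultaneously active constraints and curved input sets remain open. For disturbances that keep moving, the order of the worst-case clearance was determined for triangular systems, but its best constant was not.
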